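\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\slcsE}{{\tt SLCS}$_{\eta}$}
\newcommand{\slcsG}{{\tt SLCS}$_{\gamma}$}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\map}{\mathbb{F}}

\begin{document}
\title{A Finite Obstruction Theorem for Minimal Models of Surface Meshes Modulo Weak Simplicial Bisimilarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimal Models of Surface Meshes}
\institute{}
\maketitle

\begin{abstract}
Minimising a polyhedral model modulo weak simplicial bisimilarity yields a finite Kripke model, in which the shape of the polyhedron is no longer visible. We ask which Kripke models come from meshes of a prescribed surface. For every fixed compact connected surface, with or without boundary, we show that they are characterised by finitely many forbidden contractions. It is then decidable in polynomial time whether a polyhedral model, of any dimension, is equivalent to a mesh of that surface, and a smallest such mesh is computable. We also show that, over finite connected reflexive frames, the \slcsE{} logic of the surface is axiomatised by one formula. The main tool is a new well-quasi-ordering theorem: connected simplicial complexes of dimension at most two are well-quasi-ordered by contraction when their first Betti numbers and the genera of their graphs are bounded. The proofs establish the existence of the obstructions, the algorithm and the formula, but do not exhibit them.
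\end{abstract}

\section{Introduction and Related Work}\label{sec:intro}

Minimisation modulo bisimilarity replaces a model by the smallest one that a given logic cannot tell from it. For models of space this has a price. The original is a geometric object, whereas its quotient is only a relational structure. One would like to know which structures can occur as quotients, and how to get back from a quotient to a small geometric model of a prescribed shape.

Polyhedral models, the reachability logic \slcsG{} and its model checking were introduced in~\cite{geo}, with surface and volume meshes as the intended application. In~\cite{weak}, Bezhanishvili et al.\ proposed the weaker logic \slcsE{} and proved that it characterises \emph{weak simplicial bisimilarity}. A minimisation procedure followed in~\cite{min}. The main example of~\cite{weak} has 11,205 cells, and its minimal model happens to be a polyhedron again, with seven cells. Another example in the same paper has a minimal model that is not even a poset. If the shape of the polyhedron is left free, the nerve construction realises every finite poset. This underlies the completeness theorem of~\cite{plr} for the class of all polyhedra (see~\cite{tlr} for topological spaces). The construction gives no control over the shape.

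In this paper the shape is a fixed compact connected surface $\Sigma$, such as the square, the sphere or the torus. We ask whether a given minimal model is that of some polyhedral model on $\Sigma$. One equivalence class may occupy any number of separate regions of $\Sigma$, so there is no evident bound on the meshes to be inspected. Closely related questions, about polygons subject to connectedness constraints, are undecidable~\cite{knpz}.

We prove that the answer is governed by finitely many forbidden contractions (Thm.~\ref{thm:main}) and can be found in polynomial time (Cor.~\ref{cor:alg}). Hence the smallest mesh of $\Sigma$ equivalent to a given model is computable. We also prove that a single formula has the same finite connected reflexive frames as the whole \slcsE{} logic of $\Sigma$ (Thm.~\ref{thm:logic}). As in other applications of well-quasi-ordering~\cite{fl}, the proofs are non-constructive.

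The closest earlier problem is that of \emph{planar emulators}, due to Fellows and studied in~\cite{ry,cdhk}. The graphs having a planar emulator form a minor-closed class, so the Graph Minor Theorem applies to them. That argument fails here. A mesh has to fill its surface, and deleting an adjacency can make a realisable model unrealisable. Contraction does preserve realisability, but it is not a well-quasi-order, even on planar graphs. Demaine, Hajiaghayi and Kawarabayashi~\cite{dhk} showed that it is one on trees, on triangulated planar graphs and on 2-connected outerplanar graphs. We show that it is one on all connected 2-complexes of bounded genus and bounded first Betti number (Thm.~\ref{thm:wqo}). We also show that minimal models of meshes of $\Sigma$ obey both bounds.

Sect.~\ref{sec:back} fixes notation and lists the results we use. Sect.~\ref{sec:real} puts realisability in combinatorial form and derives the two bounds. Sect.~\ref{sec:wqo} contains the well-quasi-ordering theorem and Sect.~\ref{sec:main} the main results. Examples are in Sect.~\ref{sec:ex} and conclusions in Sect.~\ref{sec:concl}. Three longer proofs are given in Appendix~\ref{app}.

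\section{Background and Notation}\label{sec:back}

\paragraph{Models.}
Formulas of \slcsE{} are built from an infinite set of proposition letters by $\neg$, $\land$ and the binary operator $\eta$. A \emph{polyhedral model} $\calP=(|K|,V)$ consists of the polyhedron of a finite simplicial complex $K$ and a valuation $V$ whose values are unions of cells (relative interiors of simplexes). A point satisfies $\eta(\Phi_1,\Phi_2)$ if some continuous path $\pi$ from it has $\Phi_1$ true on $\pi([0,1))$ and $\Phi_2$ true at $\pi(1)$.

All Kripke frames $(W,R)$ are finite, non-empty and reflexive. A frame is \emph{connected} if it is so under $R^\pm=R\cup R^{-1}$. A \emph{$\downarrow$-path} is a sequence $w_0,\dots,w_\ell$, with $\ell\ge1$, whose consecutive elements are $R^\pm$-related and which has $w_\ell\,R\,w_{\ell-1}$. An element satisfies $\eta(\Phi_1,\Phi_2)$ if some $\downarrow$-path from it has $\Phi_2$ true at $w_\ell$ and $\Phi_1$ true at all earlier positions. The cells of $\calP$ under the face order $\preceq$ form the Kripke model $\map(\calP)$. By~\cite{weak}, a point and its cell satisfy the same formulas, and logical equivalence of points coincides with weak simplicial bisimilarity.

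Two models are \emph{equivalent} if each point of either is logically equivalent to a point of the other. A Kripke model is \emph{minimal} if no two of its elements are logically equivalent. In that case each element $w$ is the only one to satisfy a certain formula $\chi_w$. The quotient of $\map(\calP)$ by logical equivalence is minimal, is equivalent to $\calP$, and is computable in polynomial time~\cite{min}. Inputs of algorithms use finitely many letters, and polyhedral inputs are given by their cell posets.

\paragraph{Graphs and complexes.}
Graphs are finite and simple. A graph is \emph{$r$-connected} if no set of fewer than $r$ vertices disconnects it. In a connected graph, any non-empty family of disjoint connected vertex sets can be enlarged to a partition into connected sets. \emph{Genus} always means Euler genus, which is $2-\chi$ for a closed surface of Euler characteristic $\chi$. A graph with $n\ge3$ vertices in that surface has at most $3(n-\chi)$ edges, and at most $2(n-\chi)$ if it is bipartite. The genus of a graph is the sum of the genera of its blocks. See~\cite{mt} for these facts.

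A \emph{complex} is a finite non-empty abstract simplicial complex of dimension at most two. Genus, connectivity and minors of a complex refer to its graph. A \emph{triangle} is always a 2-simplex, and a 3-cycle bounding no triangle is \emph{empty}. We write $b_1$ for the rational first Betti number.

A quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence has terms $x_i\le x_j$ with $i<j$. Finite unions and finite products of wqos are wqos. By Higman's lemma, so are the finite multisets over a wqo.

\paragraph{Results used.}
A graph $G$ \emph{emulates} $H$ if there is a surjective homomorphism $c:G\to H$ mapping the neighbours of each vertex $v$ onto the neighbours of $c(v)$. A \emph{Kuratowski sum of order $k$} with \emph{kernel} $Z$ is a graph of one of two kinds. The first is $K_{3,k}$, with $Z$ its side of size three. The second is a union of $k$ copies of $K_5$ or $K_{3,3}$, any two meeting in the same set $Z$ of at most two vertices, with any edge inside $Z$ deleted.

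\begin{description}
\item[(R1)] (Fellows; see \cite[proof of Prop.~3.1, and Lemma~3.5]{cdhk}.) If $G$ emulates $H$, then every minor of $H$ is emulated by a minor of $G$. If moreover $H$ is connected and non-planar and some fibre is a single vertex, then $G$ is non-planar.
\item[(R2)] (\cite{sums}.) For each $k$, the graphs having no Kuratowski sum of order $k$ as a minor have bounded genus.
\item[(R3)] (The labelled hypergraph theorem of~\cite{gm23}, for hyperedges of size three.) Let $X_1,X_2,\dots$ be complexes in which each triangle has ordered vertices and a label from a fixed wqo. Then there are $i<j$, disjoint non-empty connected sets $B_v\subseteq V(X_j)$ for $v\in V(X_i)$, and an injection $\iota$ from the triangles of $X_i$ to those of $X_j$, with the following property. For $t=(v_1,v_2,v_3)$, the $s$-th vertex of $\iota(t)$ lies in $B_{v_s}$, and the label of $t$ is at most that of $\iota(t)$.
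\item[(R4)] (\cite{gm13,mohar}.) For vertex sets of bounded total size, it is decidable in polynomial time whether they extend to disjoint connected sets. For fixed $g$, one can test in polynomial time whether a graph has genus at most $g$, and find an embedding if so.
\item[(R5)] (Restricted dualities~\cite{nodm,madelaine}.) Fix a finite signature of unary and binary relations, a number $g$ and finitely many connected finite structures. Call a structure \emph{free} if none of these maps homomorphically to it. Then there is a finite free structure to which every finite free structure of genus at most $g$ maps homomorphically.
\end{description}

\section{Realising a Minimal Model on a Surface}\label{sec:real}

From now on $\Sigma$ is a compact connected surface, possibly non-orientable and possibly with boundary.

\begin{definition}[Realisable model]
A polyhedral model is \emph{on $\Sigma$} if its polyhedron is homeomorphic to $\Sigma$. A model is \emph{realisable on $\Sigma$} if it is equivalent to a polyhedral model on $\Sigma$.
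\end{definition}

\begin{definition}[Complex of a frame]
For a frame or model $\calM$ based on $(W,R)$, the complex $X(\calM)$ has vertex set $W$. Its edges are the pairs of distinct $R^\pm$-related elements. Its triangles are the sets of three distinct elements $u,v,w$ with $u\,R\,v$, $v\,R\,w$ and $u\,R\,w$.
\end{definition}

For a model $\calP=(|K|,V)$ on $\Sigma$, the complex $X(\map(\calP))$ is the barycentric subdivision of $K$.

\begin{definition}[Reduction, contraction]
Let $f:X\to Y$ be a simplicial map between connected complexes; it may lower the dimension of a simplex. A \emph{zone} over a vertex $y$ is a component of the subgraph induced on $f^{-1}(y)$. The map is a \emph{reduction} if, for each edge $yy'$ of $Y$, every zone over $y$ has a neighbour over $y'$. It is a \emph{contraction} if in addition each fibre is a single zone. A connected complex is \emph{realisable on $\Sigma$} if some triangulation of $\Sigma$ has a reduction to it.
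\end{definition}

Under a reduction, every walk from $f(x)$ lifts to a walk from $x$, with extra steps inside zones. Hence reductions are surjective on vertices and edges, and both reductions and contractions are closed under composition. In particular, contractions of realisable complexes are realisable. Note that filling an empty 3-cycle with a triangle is a contraction.

\begin{lemma}\label{lem:comb}
A minimal model $\calM$ is realisable on $\Sigma$ iff $X(\calM)$ is connected and realisable on $\Sigma$.
\end{lemma}

\begin{proof}
Suppose that $\calM$ is equivalent to $\calP$ on $\Sigma$. Let $c$ send each cell to the element of $\calM$ logically equivalent to it. If $\alpha\preceq\beta$, then $\beta$ satisfies $\eta(\chi_{c(\beta)},\chi_{c(\alpha)})$. So does $c(\beta)$, which gives $c(\alpha)\,R\,c(\beta)$. Thus $c$ is a simplicial map from $X(\map(\calP))$ to $X(\calM)$. It is surjective on vertices, so $X(\calM)$ is connected. If $wu$ is an edge of $X(\calM)$, then $w$ satisfies $\eta(\chi_w\lor\chi_u,\chi_u)$, and so does each cell over $w$. Hence $c$ is a reduction.

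Conversely, let $f:K\to X(\calM)$ be a reduction, where $K$ triangulates $\Sigma$. We give each point of $|K|$ an \emph{owner}, which is a vertex of $K$. A vertex owns its open star in the barycentric subdivision. There remain the barycentres $b_e$ and $b_t$ of edges and triangles, and the open segments from $b_e$ to $b_t$ for $e\subset t$.

Order each triangle $t$ as $v_1,v_2,v_3$ with $f(v_i)\,R\,f(v_j)$ for $i<j$. Give $b_t$ to $v_1$. For $i<j$, give the segment from $b_t$ to the barycentre of $v_iv_j$ to $v_i$. Write each edge as $e=vv'$ with $f(v)\,R\,f(v')$, and give $b_e$ to $v$. If also $f(v')\,R\,f(v)$, choose a point on a segment at $b_e$, give that point to $v'$, and subdivide there. For a cell $\alpha$ of the resulting triangulation, let $c(\alpha)$ be the image of its owner under $f$. Then:
\begin{enumerate}
\item[(a)] $\alpha\preceq\beta$ implies $c(\alpha)\,R\,c(\beta)$;
\item[(b)] the cells owned by a vertex $v$ form a connected set, as their union is star-shaped about $v$;
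\item[(c)] if $vv'$ is an edge with $f(v)\,R\,f(v')$, then some cell owned by $v$ is a face of a cell owned by $v'$.
\end{enumerate}
Pull the valuation of $\calM$ back along $c$. By (a), $c$ maps $\downarrow$-paths to $\downarrow$-paths. By (b), (c) and the lifting of walks, every $\downarrow$-path from $c(\alpha)$ is the image of a $\downarrow$-path from $\alpha$, up to repetitions before the last step. By induction on formulas, $\alpha$ and $c(\alpha)$ are logically equivalent. As $c$ is surjective, the two models are equivalent.\qed
\end{proof}

The second half of the proof does not use minimality. We next bound two parameters of realisable complexes. The first bound is a discrete form of a classical property of open maps (cf.~\cite{walsh}).

\begin{lemma}\label{lem:betti}
If there is a reduction $f:X\to Y$, then $b_1(Y)\le b_1(X)$.
\end{lemma}

\begin{proof}
Let $\omega$ be a rational 1-cocycle on $Y$ that is not a coboundary. It has positive sum along some closed walk. Lifting repetitions of this walk gives walks in $X$ along which $f^*\omega$ has arbitrarily large sum. As $X$ is finite, $f^*\omega$ is not a coboundary. So $f^*$ is injective on first cohomology.\qed
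\end{proof}

The next lemma extends arguments of Fellows for the plane to arbitrary surfaces. It is proved in Appendix~\ref{app:sums}.

\begin{lemma}\label{lem:sums}
If a graph of genus at most $g$ emulates a connected graph $H$, then $H$ has no Kuratowski sum of order $44g+11$ as a minor.
\end{lemma}

Contracting the zones of a reduction $K\to X$ produces a minor of the graph of $K$ that emulates the graph of $X$. So Lemmas~\ref{lem:betti} and~\ref{lem:sums} and (R2) give the following.

\begin{proposition}\label{prop:bounds}
There are numbers $k_\Sigma$ and $g_\Sigma$ such that every complex $X$ realisable on $\Sigma$ has $b_1(X)\le b_1(\Sigma)$, has no Kuratowski sum of order $k_\Sigma$ as a minor, and has genus at most $g_\Sigma$.
\end{proposition}

\section{Well-Quasi-Ordering Complexes by Contraction}\label{sec:wqo}

Let $\calX(g,b)$ be the class of connected complexes of genus at most $g$ with $b_1\le b$. Its members need not be subcomplexes of a surface, since an edge may lie in any number of triangles. We shall assemble them from triangulated surfaces by two kinds of gluing. Tags record where the gluing takes place.

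\begin{definition}[Good class]
Let $Q$ be a quasi-order. A \emph{$Q$-tagged complex} is a connected complex with a finite multiset of \emph{tags} $(\sigma,q)$, where $\sigma$ is a simplex with ordered vertices and $q\in Q$. We write $Y\le X$ if there are a contraction $f:X\to Y$ and an injection sending each tag $(\sigma',q')$ of $Y$ to a tag $(\sigma,q)$ of $X$, with $f(\sigma)=\sigma'$ as tuples and $q'\le q$. A class of connected complexes is \emph{good} if, for every wqo $Q$, its $Q$-tagged members are well-quasi-ordered by $\le$.
\end{definition}

Finite classes are good by Higman's lemma. Subclasses and finite unions of good classes are good. The first lemma exploits the edge-maximality of triangulations, as~\cite{dhk} does in the plane.

\begin{lemma}\label{lem:surf}
The triangulations of a fixed compact connected surface form a good class.
\end{lemma}

\begin{proof}
Take an infinite sequence of tagged triangulations. In each, number the boundary components and tag every boundary edge with the number of its component. These numbers are new, pairwise incomparable values. Order the vertices of each triangle, and assign each tag to a triangle containing its simplex. Label a triangle by the multiset of its tags, recording for each the value and the positions of its vertices. The labels form a wqo.

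By (R3) we obtain an earlier term $Y$, a later term $X$, sets $B_v$ and an injection $\iota$. Enlarge the $B_v$ to a partition of $V(X)$ into connected sets, and let $f$ map $B_v$ to $v$. The tags are matched as required. Every triangle of $Y$, and hence every edge, is the image of one of $X$. It remains to show that $f$ is simplicial.

Cone off the boundary components of $X$ and $Y$. This gives triangulations $\hat X$ and $\hat Y$ of one closed surface, of Euler characteristic $\chi$. Extend $f$ by sending each cone vertex to the one with the same number. Thanks to the boundary tags, every triangle of $\hat Y$ is the image of a triangle of $\hat X$. If $\hat Y$ has $n$ vertices, it has $3(n-\chi)$ edges and $2(n-\chi)$ triangles.

The two-element images of edges of $\hat X$ form a minor of $\hat X$ with $n$ vertices. So there are at most $3(n-\chi)$ of them, and they are exactly the edges of $\hat Y$.

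Let $t$ be the number of three-element images of triangles of $\hat X$. For each image choose one such triangle, put a new vertex inside it, and join this vertex to the corners. Contract the fibres of $f$ and delete the old edges. We get a bipartite graph in the surface with $n+t$ vertices and $3t$ edges. Hence $3t\le2(n+t-\chi)$, that is, $t\le2(n-\chi)$. So these images are exactly the triangles of $\hat Y$. Thus $f$ is simplicial on $\hat X$, and it restricts to a contraction $X\to Y$.\qed
\end{proof}

A \emph{$c$-gluing} over a class $\calA$ is a connected complex obtained as follows. Take a disjoint union of at most $c$ members of $\calA$, called \emph{pieces}, and mark at most $c$ vertices. Identify some marked vertices, but never two of one simplex. The simplexes of the gluing are the images of those of the pieces.

\begin{lemma}\label{lem:glue}
If $\calA$ is good and $c$ is fixed, then the $c$-gluings over $\calA$ form a good class.
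\end{lemma}

\begin{proof}
Given a sequence of tagged gluings, lift each tag to a piece. Number the pieces and the marked vertices, and tag each marked vertex with its number, again as a new incomparable value. Pass to a subsequence in which the number of pieces, the distribution of the marks and the identifications are constant.

As finite products of wqos are wqos, the pieces of some term $X$ contract to those of an earlier term $Y$, respecting all tags. These contractions respect the marks, so they induce a simplicial map $X\to Y$ that is surjective on edges. A fibre over an identified vertex is a union of connected sets sharing the corresponding vertex of $X$. The other fibres are clearly connected. Hence $Y\le X$.\qed
\end{proof}

For $r\in\{1,2,3\}$, an \emph{$r$-amalgam} over $\calA$ is obtained from a finite tree of members of $\calA$, its \emph{summands}. For each edge of the tree, a simplex with $r$ vertices of one summand is identified with such a simplex of the other.

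\begin{lemma}\label{lem:tree}
If $\calA$ is a good class of $r$-connected complexes, then the $r$-amalgams over $\calA$ form a good class.
\end{lemma}

\begin{proof}
We use the minimal bad sequence argument of Nash-Williams~\cite{nw}. Amalgams without an $r$-vertex simplex belong to $\calA$ and can be ignored. A \emph{rooted} amalgam $(X,\sigma)$ has a distinguished summand $A$ and an ordered $r$-vertex simplex $\sigma$ of $A$. Contractions must now send root to root. Assign each tag to one summand. Then $X$ consists of $A$ and smaller rooted tagged amalgams $(C,\tau)$, its \emph{children}, attached along simplexes $\tau$ of $A$.

For each child, Menger's theorem gives $r$ disjoint paths in $A$ from $\sigma$ to $\tau$. Order $\tau$ according to these paths. Then $(C,\tau)\le(X,\sigma)$. To see this, enlarge the paths to a partition of the v\-er\-ti\-ces outside $V(C)\setminus\tau$ into $r$ connected sets. Map each set to its vertex of $\tau$, and fix $C$. This map is simplicial because $\tau$ is a simplex.

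Suppose there is a bad sequence $X_1,X_2,\dots$, that is, one with no $X_i\le X_j$ for $i<j$. Choose each term in turn with as few summands as possible. The set $Q'$ of all children of its terms is a wqo. Otherwise, take a bad sequence $C_1,C_2,\dots$ in $Q'$, with $C_n$ a child of $X_{i(n)}$, and pass to a tail so that $i(1)$ is least. By the previous paragraph $X_1,\dots,X_{i(1)-1},C_1,C_2,\dots$ is bad, contradicting the choice of $X_{i(1)}$.

Now give the distinguished summand $A_i$ of $X_i$ its own tags, a tag for the root, and a tag $(\tau,(C,\tau))$ for each child. The values lie in the disjoint union of $Q$, a singleton and $Q'$. So $A_i\le A_j$ for some $i<j$, by a contraction $f$.

Extend $f$ to each matched child of $X_j$ by its contraction onto the corresponding child of $X_i$. Contract each unmatched child onto its root and then apply $f$. The resulting map shows $X_i\le X_j$, a contradiction.\qed
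\end{proof}

Call a complex \emph{$g$-tame} if its graph embeds in a closed surface of genus at most $g$ so that the boundary of every triangle is contractible. Subcomplexes of $g$-tame complexes are $g$-tame. Let $\calT(g,b)$ consist of the $g$-tame members of $\calX(g,b)$.

\begin{lemma}\label{lem:tame}
The class $\calT(g,b)$ is good.
\end{lemma}

\begin{proof}
By induction on $b$, starting from the empty class $\calT(g,-1)$. We treat four growing subclasses of $\calT(g,b)$, ignoring the finitely many complexes with at most three vertices. If $X=A\cup A'$ with $A\cap A'$ a simplex, then $b_1(X)=b_1(A)+b_1(A')$. So cutting along a separating simplex does not lead out of $\calT(g,b)$.

\emph{Step 1: 3-connected complexes $X$ with no separating triangle.}
In a tame embedding, the boundary of each triangle bounds a disc, and either its inside or its outside has no vertices. If the outside ever has none, the graph is planar and we re-embed it in the sphere. So we may assume that every triangle is a face. Then each component of the link of a vertex is a path or a cycle, and occupies an interval of the cyclic order of neighbours.

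If all links are connected, $X$ triangulates a compact connected surface with $b_1\le b$. There are finitely many such surfaces, and Lemma~\ref{lem:surf} applies. Otherwise, take a vertex with disconnected link and split it in two, giving one component of the link to the first copy and the rest to the second. The new complex $X'$ is $g$-tame, and is connected because $X$ has no cut vertex. Since $X$ is $X'$ with two points identified, $b_1(X')=b_1(X)-1$. The induction hypothesis and Lemma~\ref{lem:glue} apply.

\emph{Step 2: 3-connected complexes.}
Cutting along a separating triangle preserves 3-connectivity. So these are 3-amalgams over the class of Step~1, and Lemma~\ref{lem:tree} applies.

\emph{Step 3: 2-connected complexes.}
These are 2-amalgams of 2-connected complexes $X$ with no separating edge. Such an $X$ is either 3-connected or separated by two non-adjacent vertices. In the latter case $X=A\cup A'$, where $A$ and $A'$ are connected and meet in two points. Then $b_1(X)=b_1(A)+b_1(A')+1$, so the induction hypothesis and Lemma~\ref{lem:glue} apply. Lemma~\ref{lem:tree} completes the step.

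\emph{Step 4: all members.}
These are 1-amalgams of 2-connected ones.\qed
\end{proof}

The last ingredient is proved in Appendix~\ref{app:bands}.

\begin{lemma}\label{lem:dec}
For all $g,b$ there are $c,b'$ such that every member of $\calX(g,b)$ is a $c$-gluing over $\calT(g,b')$. For fixed $g,b$, the gluing can be found in polynomial time.
\end{lemma}

Lemmas~\ref{lem:glue}, \ref{lem:tame} and~\ref{lem:dec} together give:

\begin{theorem}\label{thm:wqo}
For all $g$ and $b$, the class $\calX(g,b)$ is good. In particular, in every infinite sequence of its members, some term is a contraction of a later one.
\end{theorem}

The same decomposition yields an algorithm; see Appendix~\ref{app:alg}. For graphs without triangles attached, contraction testing on surfaces is treated in~\cite{kt}.

\begin{proposition}\label{prop:test}
For fixed $g,b$ and a fixed connected complex $Y$, it is decidable in polynomial time whether a given $X\in\calX(g,b)$ contracts to $Y$.
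\end{proposition}

\section{Finitely Many Obstructions}\label{sec:main}

\begin{theorem}\label{thm:main}
For every compact connected surface $\Sigma$ there is a finite set $\calO_\Sigma$ of connected complexes such that a connected complex is realisable on $\Sigma$ iff it contracts to no member of $\calO_\Sigma$. In particular, a minimal model $\calM$ is realisable on $\Sigma$ iff it is connected and $X(\calM)$ contracts to no member of $\calO_\Sigma$.
\end{theorem}

\begin{proof}
Let $\calO_\Sigma$ consist, up to isomorphism, of the unrealisable connected complexes all of whose proper contractions are realisable. A proper contraction either removes vertices, or keeps the graph and adds triangles. So every unrealisable connected complex contracts to a member of $\calO_\Sigma$, and no realisable one does. No member contracts to another. By Thm.~\ref{thm:wqo}, it suffices to bound $b_1$ and the genus of all $O\in\calO_\Sigma$.

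If $O$ has an empty 3-cycle, filling it gives a realisable complex with the same graph, and lowers $b_1$ by at most one. By Prop.~\ref{prop:bounds}, $O\in\calX(g_\Sigma,b_1(\Sigma)+1)$.

Suppose that $O$ has no empty 3-cycle. It has an edge, since a single vertex is realisable. For any edge $e=uv$, the image $O/e$ of $O$ under identification of $u$ and $v$ is realisable. Every 1-cocycle on $O$ is cohomologous to one that vanishes on $e$. The latter has equal values on $ux$ and $vx$ for each common neighbour $x$, as $uvx$ is a triangle, so it comes from $O/e$. Hence $b_1(O)\le b_1(O/e)\le b_1(\Sigma)$.

If this $O$ had a Kuratowski sum of order $k_\Sigma+1$ as a minor, then some vertex could be deleted while retaining one of order $k_\Sigma$. For an edge $e$ at that vertex, $O/e$ would contradict Prop.~\ref{prop:bounds}. So the genus of $O$ is bounded, by (R2).

The last statement follows from Lemma~\ref{lem:comb}.\qed
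\end{proof}

\begin{corollary}\label{cor:alg}
Fix a compact connected surface $\Sigma$. It is decidable in polynomial time whether a given polyhedral model, or minimal Kripke model, is realisable on $\Sigma$. If it is, an equivalent polyhedral model on $\Sigma$ with the fewest cells is computable. That number of cells is bounded by a computable function of the number of elements of the minimal model.
\end{corollary}

\begin{proof}
Compute the minimal model $\calM$ and reject unless $X(\calM)\in\calX(g_\Sigma,b_1(\Sigma))$. Then apply Prop.~\ref{prop:test} to each member of $\calO_\Sigma$.

Given $n$, we can now list the frames with $n$ elements whose complexes are realisable, and find a reduction for each by search. The construction in Lemma~\ref{lem:comb} then bounds the number of cells, whatever the valuation. A finite search below this bound finds a smallest model.\qed
\end{proof}

Let $L(\Sigma)$ be the set of \slcsE{} formulas true at all points of all polyhedral models on $\Sigma$. A frame \emph{validates} a formula if the formula holds at all its elements under all valuations.

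\begin{theorem}\label{thm:logic}
For every compact connected surface $\Sigma$ there is a formula $\Phi_\Sigma\in L(\Sigma)$ such that the following are equivalent for each finite connected reflexive frame $F$: (i) $F$ validates $\Phi_\Sigma$; (ii) $F$ validates $L(\Sigma)$; (iii) $X(F)$ is realisable on $\Sigma$.
\end{theorem}

\begin{proof}
The second half of the proof of Lemma~\ref{lem:comb} shows that (iii) implies (ii). It remains to find $\Phi_\Sigma\in L(\Sigma)$ for which (i) implies (iii).

A \emph{test} is a frame $D$ with a simplicial map $h:X(D)\to O$, where $O$ is connected and unrealisable. A connected frame $F$ \emph{fails} the test if there is a homomorphism $d:F\to D$ such that $h\circ d:X(F)\to O$ is a reduction. No cell poset of a model on $\Sigma$ fails a test.

Take a letter $p_x$ for each $x\in D$, and put $P_o=\bigvee_{h(x)=o}p_x$ for each vertex $o$ of $O$. Let $\Theta$ be the conjunction of:
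\begin{itemize}
\item a formula saying that exactly one $p_x$ holds;
\item $\neg\eta(p_x,p_y)$, whenever $y\,R\,x$ does not hold in $D$;
\item $P_o\to\eta(P_o\lor P_{o'},P_{o'})$, whenever $o$ and $o'$ are adjacent.
\end{itemize}
Then $F$ fails the test iff some valuation makes $\Theta$ true everywhere, that is, iff $F$ does not validate $\eta(\mathtt{true},\neg\Theta)$. So this last formula belongs to $L(\Sigma)$. It suffices to find finitely many tests such that every $F$ violating (iii) fails one of them. The conjunction of their formulas is then $\Phi_\Sigma$.

Suppose that $X(F)$ has a Kuratowski sum of order $k_\Sigma$ as a minor. Then its graph contracts to a connected graph with at most $6k_\Sigma$ vertices that contains this sum. Regard that graph as a reflexive symmetric frame $D$. By Prop.~\ref{prop:bounds}, the identity of $X(D)$ is a test, and $F$ fails it.

The remaining frames have bounded genus, by (R2). Fix $O\in\calO_\Sigma$. If $X(F)$ contracts to $O$, colour each element of $F$ by its image. The coloured frame is free of three kinds of connected structure: an element with two colours, an $R$-related pair whose colours do not form a simplex of $O$, and a triple with $u\,R\,v$, $v\,R\,w$, $u\,R\,w$ whose colours do not form a simplex of $O$. By (R5), all these coloured frames map to a single finite free structure. Its coloured reflexive elements form a frame $D$, and its colouring is a simplicial map $X(D)\to O$. All these frames fail the resulting test.\qed
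\end{proof}

\section{Examples}\label{sec:ex}

The structure of 27 rooms in~\cite{weak} has a minimal model whose complex is a path with seven vertices. It is realised on every surface by a disc, five concentric rings and the remaining area.

In the next examples we read a graph as a reflexive symmetric model with a separate letter for each vertex. The complete graph $K_6$ is realisable on the sphere: identify antipodal vertices of the icosahedron. So minimisation may destroy planarity, although by Prop.~\ref{prop:bounds} it keeps the genus bounded. The 4-cycle is a subgraph of $K_6$, but by Lemma~\ref{lem:betti} it is not realisable on the sphere. Thus realisability is not closed under minors.

Finally, take two disjoint 4-cycles $C$ and $C'$ and a vertex $z$ adjacent to all their vertices. This graph is planar and its complex is contractible, so neither emulators nor homotopy provide an obstruction. It is realised on the torus by four parallel rings, lying over $z$, $C$, $z$ and $C'$.

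Yet no triangulated sphere $K$ reduces to it. Suppose one did, and call the components of the graph of $K$ minus the fibre of $z$ \emph{districts}. Contracting the districts and the zones over $z$ gives a bipartite graph, which is a tree by Lemma~\ref{lem:betti}. Each zone over $z$ touches at least two districts, so some district $L$ is a leaf. The vertices outside $L$ then induce a connected subcomplex, so the subcomplex induced on $L$ has $b_1=0$ by Alexander duality. But it reduces to $C$ or to $C'$, contradicting Lemma~\ref{lem:betti}.

\section{Conclusions}\label{sec:concl}

For each compact connected surface, the minimal models of its meshes are described by finitely many forbidden contractions and can be recognised in polynomial time. Minimisation modulo weak simplicial bisimilarity can therefore, in principle, return a smallest mesh of a prescribed surface instead of an abstract quotient.

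The surface is fixed throughout, and we have no procedure computing $\calO_\Sigma$ from $\Sigma$. We do not know this set even for the sphere, nor whether the smallest mesh has polynomial size. The corresponding questions for \slcsG{} are not addressed here.

\begin{thebibliography}{99}
\bibitem{plr} Bezhanishvili, N., Bussi, L., Ciancia, V., Fern\'andez-Duque, D., Gabelaia, D.: Logics of polyhedral reachability. arXiv:2406.16056 (2024)
\bibitem{min} Bezhanishvili, N., Bussi, L., Ciancia, V., Gabelaia, D., Jibladze, M., Latella, D., Massink, M., de Vink, E.P.: Weak simplicial bisimilarity and minimisation for polyhedral model checking. arXiv:2411.11428 (2024)
\bibitem{geo} Bezhanishvili, N., Ciancia, V., Gabelaia, D., Grilletti, G., Latella, D., Massink, M.: Geometric model checking of continuous space. Log. Methods Comput. Sci. \textbf{18}(4) (2022)
\bibitem{weak} Bezhanishvili, N., Ciancia, V., Gabelaia, D., Jibladze, M., Latella, D., Massink, M., de Vink, E.P.: Weak simplicial bisimilarity for polyhedral models and \slcsE{}: extended version. arXiv:2404.06131 (2024)
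\bibitem{cdhk} Chimani, M., Derka, M., Hlin\v{e}n\'y, P., Klus\'a\v{c}ek, M.: How not to characterize planar-emulable graphs. arXiv:1107.0176 (2011)
\bibitem{dhk} Demaine, E.D., Hajiaghayi, M., Kawarabayashi, K.: Algorithmic graph minor theory: improved grid minor bounds and Wagner's contraction. Algorithmica \textbf{54} (2009)
\bibitem{fl} Fellows, M.R., Langston, M.A.: Nonconstructive tools for proving polynomial-time decidability. J. ACM \textbf{35} (1988)
\bibitem{tlr} Gagarin, A., Fern\'andez-Duque, D.: Topological logics of path-reachability. arXiv:2606.31874 (2026)
\bibitem{kt} Kami\'nski, M., Thilikos, D.M.: Contraction checking in graphs on surfaces. In: STACS (2012)
\bibitem{knpz} Kontchakov, R., Nenov, Y., Pratt-Hartmann, I., Zakharyaschev, M.: Topological logics with connectedness over Euclidean spaces. ACM Trans. Comput. Log. \textbf{14} (2013)
\bibitem{madelaine} Madelaine, F.: Universal structures and the logic of forbidden patterns. Log. Methods Comput. Sci. \textbf{5}(2) (2009)
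\bibitem{mohar} Mohar, B.: A linear time algorithm for embedding graphs in an arbitrary surface. SIAM J. Discrete Math. \textbf{12} (1999)
\bibitem{mt} Mohar, B., Thomassen, C.: Graphs on Surfaces. Johns Hopkins University Press (2001)
\bibitem{nw} Nash-Williams, C.St.J.A.: On well-quasi-ordering finite trees. Proc. Cambridge Philos. Soc. \textbf{59} (1963)
\bibitem{nodm} Ne\v{s}et\v{r}il, J., Ossona de Mendez, P.: Grad and classes with bounded expansion III. Restricted graph homomorphism dualities. European J. Combin. \textbf{29} (2008)
\bibitem{ry} Rieck, Y., Yamashita, Y.: Finite planar emulators for $K_{4,5}-4K_2$ and $K_{1,2,2,2}$ and Fellows' conjecture. European J. Combin. \textbf{31} (2010)
\bibitem{gm13} Robertson, N., Seymour, P.D.: Graph minors XIII. The disjoint paths problem. J. Combin. Theory Ser. B \textbf{63} (1995)
\bibitem{gm23} Robertson, N., Seymour, P.D.: Graph minors XXIII. Nash-Williams' immersion conjecture. J. Combin. Theory Ser. B \textbf{100} (2010)
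\bibitem{sums} Robertson, N., Seymour, P.D.: Excluding sums of Kuratowski graphs. arXiv preprint (2024)
\bibitem{walsh} Walsh, J.J.: Monotone and open mappings onto ANR's. Proc. Amer. Math. Soc. \textbf{60} (1976)
\end{thebibliography}

\appendix
\section{Detailed Proofs}\label{app}

\subsection{Bands, and Proof of Lemma~\ref{lem:dec}}\label{app:bands}

Let a graph be embedded in a closed connected surface $S$ of genus $g$, and let $Z$ be a set of at most two vertices. A \emph{bundle} with kernel $Z$ is a family of subgraphs, called \emph{strands}, any two of which meet exactly in $Z$. If $|Z|\le1$, the strands are non-contractible cycles containing $Z$. If $Z=\{a,b\}$, they are paths from $a$ to $b$.

A \emph{face} of a set of strands is a component of the complement of their union. It is \emph{thin} if it is bounded by two distinct strands, each traversed once, and it is an annulus (for $Z=\emptyset$) or a disc (for $Z\neq\emptyset$). The next lemma is a form of the standard bound on families of non-homotopic curves (cf.~\cite{mt}).

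\begin{lemma}\label{lem:band}
From any bundle one can select at most $12g+4$ strands so that every other strand lies, apart from $Z$, in a thin face of the selected ones. Such a face, called a \emph{band}, contains at least two unselected strands, each of which separates its two sides.
\end{lemma}

\begin{proof}
We may assume that there are at least three strands. We first show that at most $6g$ strands border a non-thin face of the whole bundle.

Let $Z\ne\emptyset$, and let $\ell(F)$ count the strands on the boundary of a face $F$ with multiplicity. Euler's formula gives
\[
\sum_F\bigl(\ell(F)/2-\chi(F)\bigr)=|Z|-2+g\le g.
\]
Thin faces contribute $0$. Every other face has $\chi(F)\le0$ or is a disc with $\ell(F)\ge3$, so it contributes at least $\ell(F)/6$. The bound follows.

Let $Z=\emptyset$. No face is a disc, and $\sum_F\chi(F)=2-g$. A face with $\chi(F)<0$ has at most $-3\chi(F)$ boundary circles, so these faces account for at most $3g$ strands. Every other non-thin face is a M\"obius band or an annulus bordering a one-sided strand. There are at most $g$ of these, since $S$ has at most $g$ disjoint one-sided curves. They account for at most $2g$ strands.

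Select the strands just counted, adding others if needed to have at least two. Delete the unselected strands one at a time. Each deletion merges two thin faces into a thin face. At the end there are at most $6g+2$ strands and at most that many thin faces. Finally, also select each deleted strand that is alone in its face.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:dec}]
Embed the graph of $X\in\calX(g,b)$ in a closed surface of genus at most $g$. Call a triangle \emph{essential} if its boundary is non-contractible. We apply Lemma~\ref{lem:band} in three rounds.
\begin{enumerate}
\item Take a maximal family of disjoint essential triangles. Let $U_1$ be the vertex set of the selected strands.
\item For each $v\in U_1$, take a maximal family of essential triangles through $v$ that pairwise meet only in $v$. Add the vertices of the selected strands to $U_1$, obtaining $U_2$.
\item For each edge $ab$ with $a,b\in U_2$, take all paths $axb$ such that $abx$ is a triangle. Add the vertices of the selected strands to $U_2$, obtaining $U$.
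\end{enumerate}
The size of $U$ and the number of bands are bounded in terms of $g$. All vertices on the boundary of a band belong to $U$. So each component of $X-U$ lies inside a given band or is disjoint from its closure.

Consider an essential triangle with no vertex in a band. By maximality it has a vertex in $U_1$, and then a second vertex in $U_2$. By round~3 its third vertex is in $U$. So a component of $X-U$ that lies in no band meets no essential triangle.

For a band $B$, let $X_B$ consist of the simplexes with a vertex in $B$, and their faces. We claim that the graph of $X_B$ is planar. As $B$ contains two separating strands, no vertex in $B$ is adjacent to non-kernel vertices of both boundary strands. So every edge of $X_B$ lies in the closure of $B$, except possibly $ab$ for a band of round~3. This closure is an annulus, a disc with two boundary points identified, or a disc with $a$ and $b$ on its boundary. The claim follows.

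Assign each component of $X-U$ to a band containing it, if there is one, and put the remaining components into one further group. For each group, take the subcomplex generated by the simplexes that meet its components. All these subcomplexes are $g$-tame. Together with the single simplexes inside $U$ they cover $X$, and they overlap only in vertices of $U$ and simplexes spanned by them.

If $U=\emptyset$, then $X$ itself is $g$-tame. Otherwise each connected component of each subcomplex meets $U$, so there are boundedly many. These components are the pieces, and their vertices in $U$ are marked. If $A$ is a piece and $A'$ is the union of the others, the Mayer--Vietoris sequence gives $b_1(A)\le b_1(X)+b_1(A\cap A')\le b+|U|^2$.

By (R4) we can start from an embedding of least genus, which is cellular. Contractibility and the faces of a subgraph are then computable in polynomial time, and the maximal families are chosen greedily.\qed
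\end{proof}

\subsection{Proof of Lemma~\ref{lem:sums}}\label{app:sums}

Suppose that $H$ has a Kuratowski sum of order $k=44g+11$, with kernel $Z$, as a minor. Let $G$ be embedded in a closed connected surface $S$ of genus at most $g$, and let $G$ emulate $H$. We may take $G$ connected.

\paragraph{Case $Z=\emptyset$.}
Partition $V(H)$ into $k$ \emph{parts} that induce connected non-planar graphs. A \emph{patch} is a component of the subgraph of $G$ induced over one part; it emulates that part. Choose disjoint regular neighbourhoods of the patches. A patch is \emph{exceptional} if its neighbourhood has positive genus. At most $g$ patches are exceptional.

Each edge between two patches leaves one neighbourhood through a boundary circle, crosses a \emph{region} (a component of the rest of $S$), and enters the other neighbourhood. Call the circles and regions so crossed \emph{used}. Let $\Gamma$ be the bipartite multigraph whose nodes are the patches and the used regions, and whose edges are the used circles. It is connected, and every region has degree at least two. The circles outside a spanning tree of $\Gamma$ do not together separate $S$, so $\Gamma$ has cycle rank at most $g$.

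Let $A$ be a non-exceptional patch over a part $J$, and let $J'$ be a part adjacent to $J$. We claim:
\begin{quote}
$(*)$ the edges from $A$ to patches over $J'$ cross at least two circles of $A$.
\end{quote}
Indeed, choose $z\in J$ with a neighbour in $J'$. Every vertex of $A$ over $z$ has such an edge. If only one circle were crossed, these vertices would lie on one face of a plane drawing of $A$. Identifying them would give a planar emulator of $J$ with a one-vertex fibre, contradicting (R1).

By $(*)$, $\Gamma$ has at most $g$ leaves. The sum of $\deg-2$ over all nodes is at most $2g$, so the nodes of degree at least three have total degree at most $9g$. Call these nodes and the exceptional patches \emph{special}. The special nodes have total degree at most $11g$, and all other nodes have degree two. So at most $44g$ nodes are within distance three of a special node.

There are at least $k>44g$ patches. Choose a patch $A$ at distance more than three from all special nodes, and a patch $A'$ at distance two from $A$. The patch $A$ has two used circles, and all edges crossing one of them lead to $A'$. By $(*)$, the part of $A'$ is the only part adjacent to that of $A$. The same holds with $A$ and $A'$ exchanged. As $H$ is connected, $k=2$, a contradiction.

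\paragraph{Case $Z\ne\emptyset$.}
By (R1) we may assume that $H$ is the Kuratowski sum itself, and again that $G$ is connected. Let $B$ be the set of vertices over $Z$. A \emph{patch} is now a component of $G-B$. Each vertex of $B$ is adjacent to at least $k$ patches.

Let $A$ be a patch with at most two neighbours in $B$; then $|Z|\le2$. Let $A^+$ consist of $A$, its neighbours and the edges to them, with an added edge between the neighbours if there are two. Then $A^+$ is non-planar by (R1). Indeed, after possibly deleting or contracting the added edge, it emulates $K_5$ or $K_{3,3}$ with one-vertex fibres over $Z$. By additivity of genus, at most $g$ patches have just one neighbour. In particular $|B|\ge2$.

Choose $a_0\in B$ and a component $D$ of $G-a_0$ that meets $B$, with $D$ as small as possible. Let $a\in B\cap D$. Every component of $G-a$ not containing $a_0$ is a proper subset of $D$. So $B\setminus\{a\}$ lies in a single component of $G-a$.

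We claim that $a$ is adjacent to at most $12g+4$ patches with exactly two neighbours. In $G-a$ each of them hangs from a single vertex. So deleting them all from that component leaves a connected graph, which we contract to a vertex $b$. Choose a path from $a$ to $b$ through each of these patches, and apply Lemma~\ref{lem:band}. If the path through $A$ were unselected, then $A$ would lie in a disc with $a$ and $b$ on its boundary, and $A^+$ would be planar. This proves the claim.

Thus each of the $n\ge1$ vertices of $B\cap D$ is adjacent to at least $k-13g-4$ patches with three or more neighbours. Say there are $t$ such patches in total. Their neighbours lie in $(B\cap D)\cup\{a_0\}$. Contracting them gives a bipartite minor of $G$ with $n+1+t$ vertices and $e$ edges, where
\[
3t\le e,\qquad (k-13g-4)\,n\le e,\qquad e\le2(n+1+t)-4+2g.
\]
The first and third inequalities give $e\le6n+6g$. Hence $k\le19g+10$, a contradiction.\qed

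\subsection{Proof of Proposition~\ref{prop:test}}\label{app:alg}

Here tag values range over fixed finite sets, ordered by equality. Call a class \emph{tractable} if, for each fixed tagged $Y$, the relation $Y\le X$ is decidable in polynomial time for its tagged members $X$. In a good and tractable class, every upward closed property of tagged members, or of tuples of a fixed number of them, is decidable in polynomial time. This is because it has finitely many minimal elements.

For fixed $g$ and $b$, Sect.~\ref{sec:wqo} obtains $\calX(g,b)$ from finite classes and Lemma~\ref{lem:surf} by finitely many unions and applications of Lemmas~\ref{lem:glue} and~\ref{lem:tree}. The decompositions are computable in polynomial time. Apart from Lemma~\ref{lem:dec}, they involve only separators of at most three vertices and components of links. So it suffices to check that the three lemmas carry tractability along, when the decomposition is given.

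\paragraph{Surfaces.}
Order and label triangles as in the proof of Lemma~\ref{lem:surf}. By (R3), among the labelled triangulations $X$ with $Y\le X$ there are finitely many $X_1,\dots,X_m$ such that every other one is related to some $X_i$ as in the conclusion of (R3). Conversely, if $X$ is so related to $X_i$, then $Y\le X_i\le X$. To test the relation, try all injections $\iota$ and look for the sets $B_v$ using (R4).

\paragraph{Gluings.}
For each of the finitely many patterns of identification, $Y\le X$ is an upward closed property of the tuple of tagged pieces, by the proof of Lemma~\ref{lem:glue}.

\paragraph{Amalgams.}
Let $N$ bound the numbers of vertices and tags of $Y$. The \emph{profile} of a rooted tagged amalgam is the set of rooted tagged complexes below it that have at most $N$ tags and at most $N$ vertices outside the root. Up to isomorphism there are finitely many profiles. The profile of $(X,\sigma)$ determines whether $Y\le X$, since a fibre containing several root vertices can be split into connected sets containing one each.

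We claim that replacing a child by another with the same profile does not change the profile of $(X,\sigma)$. Let $f$ contract $(X,\sigma)$ to a member $Y'$ of its profile, and let $(C,\tau)$ be a child. Split those zones of $f|_C$ that meet $\tau$ into connected sets with one vertex of $\tau$ each. The other zones are whole fibres of $f$ that avoid $\sigma$, so there are at most $N$ of them. Contract all these sets, and keep only the tags matched to those of $Y'$. The result $C'$ belongs to the profile of $C$. Moreover, $f$ induces a contraction to $Y'$ from $X$ with $C$ replaced by $C'$. Any child with the same profile also contracts to $C'$, which proves the claim.

Hence the profile of $X$ depends only on its distinguished summand, carrying its own tags, a tag for the root, and tags for the profiles of the children. Fix one representative child for each profile. The last paragraph of the proof of Lemma~\ref{lem:tree} shows that ``$Y'$ belongs to the profile'' is an upward closed property of this tagged summand. So profiles can be computed in polynomial time, from the leaves to the root.\qed

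\end{document}
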